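\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Y}{\mathsf Y}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp smoothing bounds for log-concave distributions and\\ diffusion sampling without early stopping}
\author{Claude}
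\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near the terminal time, existing analyses of the denoising diffusion probabilistic model (DDPM) treat a general log-concave target as if it could be a point mass. We ask how singular such a target can really be, and show that in every dimension it is no worse than the cube, up to universal constants.
(i) Adding Gaussian noise of standard deviation $\eps$ to an isotropic log-concave vector in $\R^d$ gives Fisher information $O(d/\eps)$, raises the entropy by $O(d\eps)$, and moves the law by $O(\sqrt d\,\eps^{3/2})$ in the 2-Wasserstein distance. All three bounds are sharp.
(ii) We deduce Wasserstein and Kullback--Leibler bounds for the DDPM that need neither early stopping nor smoothness of the target. With $N$ suitably chosen steps, they have the optimal orders $\sqrt d/N$ and $d/N^2$, with no logarithmic factor.
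(iii) We find the worst-case error of standard variance schedules on this class. For a fixed accuracy in total variation, the cosine schedule needs order $d$ steps, while a simple modification needs order $\sqrt d$.
The proof of (i) couples the end of one F\"ollmer process with the beginning of another, and uses the recent solution of the Kannan--Lov\'asz--Simonovits conjecture.

\medskip\noindent\textit{Keywords}: cosine schedule, early stopping, Fisher information, F\"ollmer process, log-concave distribution, slicing problem.
\end{abstract}

\section{Introduction}

Diffusion models draw a sample from a distribution $P^*$ on $\R^d$ by removing Gaussian noise in small steps, guided by the score functions of noisy versions of $P^*$. The standard example is the \emph{denoising diffusion probabilistic model} (DDPM) of \cite{SDWMG15,HJA20}. Each step costs one evaluation of a learned score, so one would like to know how the sampling error depends on $d$, on the number $N$ of steps, and on where the steps are placed.

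The last steps are delicate, because the score may blow up as the noise vanishes. There are two usual remedies. One is to assume that $P^*$ is regular, for instance that it has finite Fisher information \cite{CDGS25} or a density that vanishes fast enough at the boundary of its support \cite{KN26}. This excludes the uniform distribution on any convex body. The other is \emph{early stopping}, where the sampler aims at a slightly noisy version of $P^*$ \cite{BDDD24,JZL25}. In this way, Koike \cite{Ko26} obtained a 2-Wasserstein bound of order $\sqrt{d\log N}/N$ for general log-concave targets. Earlier bounds of this order up to logarithms, such as \cite{AVD25,St26}, need stronger conditions on the score.

Near the terminal time, the analysis in \cite{Ko26} rests on two estimates that hold for every distribution. If $\xi\sim P^*$ and $Z\sim N(0,I_d)$ are independent, then
\begin{equation}\label{eq:trivial}
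\FI(\xi+\eps Z)\le d/\eps^2,\qquad \W_2(\xi,\xi+\eps Z)\le\sqrt d\,\eps,
\end{equation}
where $\FI$ is the Fisher information. Both are equalities for a point mass. For the uniform distribution on a cube of fixed side length, the true orders are $d/\eps$ and $\sqrt d\,\eps^{3/2}$. This suggests the following question.
\begin{quote}
\emph{How singular can a log-concave distribution with identity covariance be, uniformly in the dimension?}
\end{quote}
For a fixed convex body and $\eps\to0$, one expects the behavior of the cube. In high dimensions, however, the relevant noise levels are far from this limit. When $\eps\gg1/d$, the noise pushes almost every point even of the cube outside it. Moreover, the Fisher information in a single direction can be of order $\eps^{-2}$ (Remark \ref{rmk:matrix}). The slicing theorem \cite{KL25}, in its entropic form \cite{BM11}, says that adding noise of size $\eps\le1$ raises the entropy by $O(d)$, but it does not say whether the increase per coordinate tends to zero with $\eps$.

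We give three groups of results. First, we answer the question: up to universal constants, the cube is the worst case for every $d$ and every $\eps\le1$ (Theorem \ref{thm:smooth}). We also bound the first two derivatives of the score (Theorem \ref{thm:score}). Second, we obtain error bounds for the DDPM that remain finite without early stopping, in the 2-Wasserstein distance and in the Kullback--Leibler (KL) divergence (Theorems \ref{thm:w2} and \ref{thm:kl}). Third, we prove lower bounds (Proposition \ref{prop:lb}) and thereby determine the worst-case error of the constant schedule, the cosine schedule and its powers (Corollary \ref{coro}). The cosine schedule turns out to be optimal in the Wasserstein distance, and polynomially suboptimal in KL divergence and total variation (TV).

The main argument is as follows. Log-concavity limits how strongly the score can be correlated with a sample from $P^*$, under \emph{any} coupling. This is an infinitesimal form of an observation of Cover and Zhang \cite{CZ94}. On the other hand, the score is a martingale along the F\"ollmer process. We feed its late increments into the early part of a second F\"ollmer process, whose endpoint is then a sample that is strongly correlated with the score. Comparing the two facts gives a differential inequality for the Fisher information.

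Several ideas behind this have precedents. Pairs of F\"ollmer martingales were used for entropy inequalities in \cite{EM20}. Stochastic localization was used to compare log-concave and Gaussian vectors in \cite{EL14,BK25}, at the cost of logarithmic factors in $d$. The closest dimension-free result that we know is \cite[Theorem 5.1]{Harge}, which constructs a convex-order minorant of an isotropic log-concave vector with bounded Fisher information matrix. That minorant cannot be Gaussian in general, as the cube shows, whereas our question concerns Gaussian noise. To pass from the score bounds to the DDPM, we adapt the synchronous coupling of \cite{Ko26} and the auxiliary chain of Jiao, Zhou and Li \cite{JZL25}.

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:proof}. The lower bounds and the computations for specific schedules are in Appendix \ref{sec:app}.

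\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner product and norm of arrays. The order on symmetric matrices is $\preceq$, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. If $\xi$ has density $q$, then $\Ent(\xi)=-\int q\log q$ and $\FI(\xi)=\int|\nabla\log q|^2q$. In $\W_2$, $\KL$ and $\TV$, a random vector stands for its law. The letter $Z$ always denotes a standard Gaussian vector independent of $\xi$. The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A subscript $p$ on these symbols allows the constants to depend on $p$.

\section{Setting}\label{sec:setting}

Let $\mathcal P_d$ be the class of \emph{isotropic} log-concave distributions on $\R^d$, that is, those with mean $0$ and covariance $I_d$. The Poincar\'e constant $C_P$ of $P^*$ is the least constant such that $\Var[g(\xi)]\le C_P\E|\nabla g(\xi)|^2$ for $\xi\sim P^*$ and all locally Lipschitz $g\in L^2(P^*)$. Linear functions show that $C_P\ge1$ on $\mathcal P_d$. The Kannan--Lov\'asz--Simonovits conjecture asserts that
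\begin{equation}\label{eq:kls}
C_P\le C\qquad\text{for all }d\ge1\text{ and }P^*\in\mathcal P_d.
\end{equation}
It is proved in \cite[Theorem 1.1]{BKL26}, building on work of Song and Zhang; see also \cite{BaKa26,Mi26}. This is the only deep result we use, and it enters only through the constant $C_P$ in Lemma \ref{lem:early}. With the earlier bound $C_P\lesssim\log(d+1)$ of \cite{Kl23} in its place, our upper bounds hold up to powers of $\log(d+1)$.

For $t\in[0,1]$, let $\mathcal S_tP^*$ be the law of $\sqrt t\,\xi+\sqrt{1-t}\,Z$. For $t<1$, let $\pi_t$ and $f_t$ be its densities with respect to the Lebesgue measure and $N(0,I_d)$. Given a grid $0<t_0<\dots<t_N=1-\delta\le1$, put
\[
h_i=t_{i+1}-t_i,\qquad\beta_i=h_i/t_{i+1}\qquad(i=0,\dots,N-1).
\]
Given approximations $\mathsf s_i$ of the scores $\nabla\log\pi_{t_i}$, the DDPM sampler is
\begin{equation}\label{eq:ddpm}
\Y_0\sim N(0,I_d),\qquad\Y_{i+1}=\frac{\Y_i+\beta_i\mathsf s_i(\Y_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}\,Z_i\qquad(i=0,\dots,N-1),
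\end{equation}
where $\Y_0,Z_0,\dots,Z_{N-1}$ are independent standard Gaussian vectors. This is the sampler of \cite{Ko26}, initialized at the mean of the target. We are mainly interested in $\delta=0$, which means no early stopping.

\subsection{Variance schedule}

The grid and the \emph{variance schedule} $(\beta_i)$ determine each other once $\delta$ is given. In both examples below, $\delta=0$ and $N\ge2$.

\begin{example}[Constant schedule]\label{ex:const}
Let $\beta_i=N^{-1}\log N$ for all $i$. Then $t_0\le1/N$.
\end{example}

\begin{example}[Power cosine schedule]\label{ex:cos}
For $p\ge1$, let
\[
t_i=1-\cos^p\Big(\frac{\pi(i+1)}{2(N+1)}\Big)\qquad(i=0,\dots,N).
\]
The case $p=2$ is the cosine schedule of \cite{ND21} with zero offset. A larger $p$ places more steps near $t=1$.
\end{example}

\subsection{Errors of the learned score}

We measure the score error along the sampler and under the true law:
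\[
\hat e_i=\|\mathsf s_i(\Y_i)-\nabla\log\pi_{t_i}(\Y_i)\|_2,\qquad
e_i=\Big(\int|\mathsf s_i-\nabla\log\pi_{t_i}|^2\pi_{t_i}\Big)^{1/2}.
\]
These are the quantities in conditions [H] and [H$'$] of \cite{Ko26}. The functions $\mathsf s_i$ only need to be measurable.

\section{Main results}\label{sec:main}

Our first theorem answers the question of the introduction.

\begin{theorem}\label{thm:smooth}
Let $\xi$ be a log-concave random vector in $\R^d$ whose covariance matrix satisfies $\Sigma\succeq\sigma^2I_d$ for some $\sigma>0$. Then, for every $\eps>0$,
\begin{gather}
\FI(\xi+\eps Z)\le\frac{Cd}{\sigma\eps},\label{eq:fi}\\
\KL(\xi\mid\xi+\eps Z)\le\Ent(\xi+\eps Z)-\Ent(\xi)\le\frac{Cd\eps}{\sigma},\label{eq:ent}\\
\W_2(\xi,\xi+\eps Z)^2\le\frac{Cd\eps^3}{\sigma}.\label{eq:w2}
\end{gather}
If $\xi$ is uniform on $[-\sqrt3\sigma,\sqrt3\sigma]^d$ and $\eps\le\sigma$, each of these quantities is at least a universal constant times its upper bound.
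\end{theorem}
\begin{proof}See Section \ref{pr:smooth}.\end{proof}

\begin{rmk}[Slicing and rate distortion]
Let $P^*\in\mathcal P_d$. At $\eps=1$, \eqref{eq:ent} gives $\Ent(\xi)\ge\Ent(Z)-Cd$, which is the entropic form of the slicing theorem. Thus \eqref{eq:ent} extends that theorem to all smaller scales, with the sharp rate. It also shows that the mutual information between $\xi$ and $\xi+\eps Z$ is at most $\Ent(\xi)-\Ent(\eps Z)+Cd\eps$. Hence the Shannon lower bound for the rate distortion function, at mean squared error $\eps^2$ per coordinate, is accurate to $C\eps$ nats per coordinate, uniformly over $d$ and $\mathcal P_d$.
\end{rmk}

\begin{rmk}[There is no directional version]\label{rmk:matrix}
The bound \eqref{eq:fi} holds for the trace of the Fisher information matrix, and its analogue for a single direction is false. Let $G\sim N(0,I_n)$ and a standard exponential variable $R$ be independent, and put
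\[
\xi=(\xi_0,G),\qquad\xi_0=\frac{(|G|^2-n)/2+R-1}{\sqrt{n/2+1}}.
\]
This vector is isotropic. It is log-concave, being an affine image of the density proportional to $e^{-y}1_{\{y\ge|x|^2/2\}}$. Let $n^{-1/2}\le\eps\le1$, and let $(Y_0,Y')=\xi+\eps Z$ have density $q$. A direct computation gives $\Var[Y_0-|Y'|^2/\sqrt{2n+4}]\le6\eps^2$. By integration by parts, this variable has covariance $-1$ with $\partial_0\log q(Y_0,Y')$. Therefore $\int(\partial_0\log q)^2q\ge1/(6\eps^2)$.
\end{rmk}

For the DDPM we also need derivatives of the score, at both ends of the time interval.

\begin{theorem}\label{thm:score}
For $P^*\in\mathcal P_d$, $0<t<1$ and $j=1,2,3$,
\[
\int\|\nabla^j\log f_t\|_F^2\,\pi_t\le\frac{Cd\,t^3}{(1-t)^{j-1/2}}.
\]
\end{theorem}
\begin{proof}See Section \ref{pr:score}.\end{proof}

For a point mass, the left-hand side is of order $d(1-t)^{-j}$ near $t=1$ when $j=1,2$. The gain of $\sqrt{1-t}$ is what makes early stopping unnecessary. We now state the sampling error bounds.

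\begin{theorem}\label{thm:w2}
Let $P^*\in\mathcal P_d$. For every variance schedule and every $\delta\in[0,1)$,
\[
\W_2(\Y_N,P^*)\le C\sqrt d\,\Bigg(t_0^2+\sum_{i=0}^{N-1}\frac{h_i^3}{t_{i+1}(1-t_i)^{3/2}}+\delta^{3/2}\Bigg)^{1/2}+\sum_{i=0}^{N-1}\frac{\beta_i\hat e_i}{\sqrt{t_i}}.
\]
\end{theorem}
\begin{proof}See Section \ref{pr:w2}.\end{proof}

\begin{theorem}\label{thm:kl}
Let $P^*\in\mathcal P_d$, $\delta=0$ and $\max_i\beta_i\le3/4$. Then
\[
\KL(P^*\mid\Y_N)\le Cd\,\Bigg(t_0^3+\sum_{i=0}^{N-1}\frac{h_i^3}{(1-t_i)^{5/2}}\Bigg)+\sum_{i=0}^{N-1}\frac{h_ie_i^2}{t_i}.
\]
\end{theorem}
\begin{proof}See Section \ref{pr:kl}.\end{proof}

\begin{rmk}[Comparison with earlier bounds]
Theorems 3.5 and 3.6 of \cite{Ko26} allow a general covariance and initial mean. They require $\delta>0$ and contain the terms $\sqrt{d\delta}$, $\log(1/\delta)$ and $\log(1/t_0)$. For isotropic targets, Theorem \ref{thm:w2} replaces the first by $\sqrt d\,\delta^{3/4}$ and removes the other two. The KL bound of \cite{JZL25}, in the form given in \cite[Proposition 3.3]{Ko26}, concerns $\mathcal S_{1-\delta}P^*$ and diverges as $\delta\to0$. Theorem \ref{thm:kl} concerns $P^*$ itself. Since the KL divergence is affine invariant, it covers every log-concave density, provided that the sampler is run on whitened data.
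\end{rmk}

To discuss sharpness, suppose that the scores are exact and $\delta=0$. For a given schedule, define the worst-case errors
\[
\mathsf W=\sup_{P^*\in\mathcal P_d}\W_2(\Y_N,P^*),\qquad
\mathsf K=\sup_{P^*\in\mathcal P_d}\KL(P^*\mid\Y_N),\qquad
\mathsf T=\sup_{P^*\in\mathcal P_d}\TV(\Y_N,P^*).
\]
The Gaussian lower bound of \cite[Proposition 3.1]{Ko26} says nothing about them, because the only Gaussian law in $\mathcal P_d$ is sampled exactly.

\begin{proposition}\label{prop:lb}
For all $d,N\ge1$ and every schedule with $\delta=0$,
\[
\mathsf W\ge c\sqrt d\,\big(N^{-1}+h_{N-1}^{3/4}\big),\qquad
\min\{\mathsf K,\,-\log(1-\mathsf T)\}\ge cd\,\big(N^{-2}+h_{N-1}^{1/2}\big).
\]
\end{proposition}
\begin{proof}See Appendix \ref{pr:lb}.\end{proof}

\begin{corollary}[Worst-case errors of standard schedules]\label{coro}
For the constant schedule,
\[
\mathsf W\asymp\sqrt d\,\Big(\frac{\log N}N\Big)^{3/4},\qquad\mathsf K\asymp d\,\Big(\frac{\log N}N\Big)^{1/2}.
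\]
For the power cosine schedule,
\[
\mathsf W\asymp_p\frac{\sqrt d}{N^{\min\{3p/4,\,1\}}}\quad(p\ne4/3),\qquad
\mathsf K\asymp_p\frac{d}{N^{\min\{p/2,\,2\}}}\quad(p\ne4).
\]
At the two excluded values of $p$, the lower bounds still hold, and the upper bounds hold with extra factors $\sqrt{\log N}$ and $\log N$, respectively. For $p\ne4$, the least $N$ with $\mathsf T\le1/2$ is $\asymp_pd^{\max\{2/p,\,1/2\}}$.
\end{corollary}
\begin{proof}See Appendix \ref{pr:coro}.\end{proof}

\begin{rmk}[Variance schedule]
By Proposition \ref{prop:lb}, the power cosine schedule with any $p>4$ attains the best order over all schedules with $\delta=0$, simultaneously for $\mathsf W$ and $\mathsf K$. The usual cosine schedule has $\mathsf W\asymp\sqrt d/N$ but $\mathsf K\asymp d/N$. For a constant schedule $\beta_i\equiv\beta$, the bounds of \cite{Ko26} for log-concave targets are at best of order $\sqrt{d\beta}$ after optimizing $\delta$, while the correct exponent of $\beta$ is $3/4$. All lower bounds here concern the sampler \eqref{eq:ddpm}, which adds noise in its last step.
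\end{rmk}

\section{Proofs of the main results}\label{sec:proof}

Unless stated otherwise, $P^*\in\mathcal P_d$ and $\xi\sim P^*$.

\subsection{The F\"ollmer process}\label{sec:follmer}

The F\"ollmer process $(X_t)_{t\in[0,1]}$ is the sum of $t\xi$ and an independent standard Brownian bridge. Let $(\mathcal F_t)$ be its augmented filtration and $p_t$ the density of $X_t$. For $0<t<1$, set
\begin{equation}\label{eq:v}
v(t,x)=\frac xt+\nabla\log p_t(x)=\frac1{\sqrt t}\nabla\log f_t\Big(\frac x{\sqrt t}\Big)=\frac{\E[\xi\mid X_t=x]-x}{1-t},
\end{equation}
and write $v_t=v(t,X_t)$, $H_t=\nabla v(t,X_t)$ and $\Gamma_t=I_d+(1-t)H_t$. There is an $(\mathcal F_t)$-Brownian motion $W$ such that
\begin{equation}\label{eq:rep}
X_t=\int_0^tv_r\dd r+W_t,\qquad v_t=\int_0^tH_r\dd W_r,\qquad\xi=\int_0^1\Gamma_r\dd W_r,
\end{equation}
where the stochastic integrals are square integrable martingales on $[0,1)$ and $[0,1]$, respectively. See \cite[Section 2]{Ko26b} and \cite[Lemma 4.1]{Ko26}.

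We record some standard consequences of log-concavity. The conditional law of $\xi$ given $X_t=x$ is proportional to
\[
\exp\Big(\frac{x\cdot y}{1-t}-\frac{t|y|^2}{2(1-t)}\Big)P^*(\mathrm dy).
\]
It is $\frac t{1-t}$-strongly log-concave, and the derivatives of its mean in $x$ are multiples of its cumulants. Hence every spatial derivative of $v$ of order at least one is bounded on $[a,b]\times\R^d$ for $0<a<b<1$. This justifies the integrations by parts and the expectations of It\^o's formula below. Since the conditional covariance is positive semidefinite and $p_t$ is log-concave, \eqref{eq:v} gives
\begin{equation}\label{eq:H}
-\frac{I_d}{1-t}\preceq\nabla v(t,x)\preceq\frac{I_d}t.
\end{equation}
As $P^*$ has an exponential moment, $v$ is also Lipschitz in $x$ near $(t,x)=(0,0)$, with $v(0,0)=0$. The first equation in \eqref{eq:rep} therefore has at most one solution for each driving path, and $X$ is an adapted functional of $W$. In particular, any Brownian motion drives a F\"ollmer process for $P^*$.

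Finally, $v=\nabla\log F$, where $F(t,x)=f_t(x/\sqrt t)$ solves $\partial_tF+\frac12\Delta F=0$. Let $\mathcal D=\partial_t+v\cdot\nabla+\frac12\Delta$ be the space-time generator of $X$, and write $v_{ij}$ and $v_{ijk}$ for the entries of the symmetric arrays $\nabla v$ and $\nabla^2v$. Differentiating the equation for $\log F$ gives
\begin{equation}\label{eq:burgers}
\mathcal Dv=0,\qquad\mathcal D(\nabla v)=-(\nabla v)^2,\qquad
\mathcal Dv_{ijk}=-\sum_l(v_{il}v_{ljk}+v_{jl}v_{ilk}+v_{kl}v_{ijl}).
\end{equation}

\subsection{A differential inequality for the Fisher information}

For $0<t<1$, define
\[
S_t=X_t-tv_t=-t\nabla\log p_t(X_t),\qquad M_t=I_d-tH_t=-t\nabla^2\log p_t(X_t),
\]
and
\begin{equation}\label{eq:J}
J(t)=\E|S_t|^2=\FI(X_t/t)=\FI\Big(\xi+\sqrt{\tfrac{1-t}t}\,Z\Big).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $0<t\le u<1$.
\begin{enumerate}
\item[(a)] $\mathrm dS_t=M_t\dd W_t$, $0\preceq(1-t)M_t\preceq I_d$, and $J'(t)=\E\|M_t\|_F^2$.
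\item[(b)] $\E[uM_u\mid\mathcal F_t]\succeq tM_t$.
\item[(c)] $\frac{1-u}uJ(u)\le\frac{1-t}tJ(t)\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:rep} and \eqref{eq:H}. By \eqref{eq:burgers}, the drift of $tM_t=tI_d-t^2H_t$ is $I_d-2tH_t+t^2H_t^2=M_t^2\succeq0$, which gives (b). Integration by parts gives $J(t)=t\E\Tr M_t$. With (a), this yields $J(t)\le dt/(1-t)$ and $J'(t)\le J(t)/(t(1-t))$, and (c) follows.
\end{proof}

The next lemma is the upper bound on correlations mentioned in the introduction.

\begin{lemma}\label{lem:budget}
Let $\xi'\sim P^*$ be defined on the same probability space as $X$, with any dependence between the two. Then $\E[S_t\cdot\xi']\le d$ for all $0<t<1$.
\end{lemma}
\begin{proof}
The function $\varphi=-\log p_t$ is convex and has a bounded Hessian. Let $Z'$ be a standard Gaussian vector independent of $(X,\xi')$. Then $Y=t\xi'+\sqrt{t(1-t)}\,Z'$ has the same law as $X_t$. Since $\E[\nabla\varphi(X_t)\cdot X_t]=d$,
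\[
0=\E[\varphi(Y)-\varphi(X_t)]\ge\E[\nabla\varphi(X_t)\cdot(Y-X_t)]=\E[S_t\cdot\xi']-d.\qedhere
\]
\end{proof}

To construct a sample with large correlation, we need the F\"ollmer process to be close to a Brownian motion at early times, in every fixed direction.

\begin{lemma}\label{lem:early}
For $0<t<1$,
\[
\int_0^t\E[H_r^2]\dd r=\E[v_tv_t^\top]\preceq\frac{3C_P^2t^2}{(1-t)^4}I_d.
\]
\end{lemma}
\begin{proof}
The equality is It\^o's isometry. Fix a unit vector $\theta$, and write $X_t=t\xi+\sqrt{t(1-t)}\,Z$ and $s=t/(1-t)$. Put
\[
g=(1-t)\,\theta\cdot v_t=\theta\cdot(\E[\xi\mid X_t]-X_t),\qquad a=\E g^2,\qquad\bar g(y)=\E[g\mid\xi=y].
\]
Isotropy gives $\E g=0$ and $\E[gX_t]=t\theta-t\theta=0$. Hence $a=\E[g\,\theta\cdot\xi]=\E[\bar g(\xi)\,\theta\cdot\xi]$, and so $a^2\le\Var[\bar g(\xi)]$.

Gaussian integration by parts gives
\[
\nabla\bar g(\xi)=\sqrt s\,\E[gZ\mid\xi],\qquad\nabla^2\bar g(\xi)=s\,\E[g(ZZ^\top-I_d)\mid\xi].
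\]
Since $\E\langle A,ZZ^\top-I_d\rangle^2=2\|A\|_F^2$ for symmetric $A$, we get $\E\|\nabla^2\bar g(\xi)\|_F^2\le2s^2a$. The identity $\E[gX_t]=0$ gives $\E\nabla\bar g(\xi)=-s\E[g\xi]$, and $|\E[g\xi]|^2\le a$ by isotropy. Now apply the Poincar\'e inequality to $\bar g$ and then to each of its partial derivatives:
\[
a^2\le C_P\E|\nabla\bar g(\xi)|^2\le C_P\big(s^2a+2C_Ps^2a\big)\le3C_P^2s^2a.
\]
Thus $\E(\theta\cdot v_t)^2=a/(1-t)^2\le3C_P^2t^2/(1-t)^4$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\rho=(56C_P)^{-2}$. For $1/2\le t<1$,
\begin{equation}\label{eq:ode}
J'(t)\le\frac{J(t)}{4(1-t)}+\frac{6d}{\sqrt\rho\,(1-t)^{3/2}}.
\end{equation}
Consequently, $J(t)\le1400\,C_Pd/\sqrt{1-t}$ on this interval.
\end{proposition}
\begin{proof}
Fix $t\in[1/2,1)$, and put
\[
\ell=\frac{1-t}2,\qquad T=(1-t)M_t,\qquad u(r)=t+\frac{\ell r}\rho\quad(0\le r\le\rho).
\]
The matrix $T$ is $\mathcal F_t$-measurable, and $0\preceq T\preceq I_d$.

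\emph{Step 1: the coupling.} Let $B$ be a Brownian motion independent of $X$. For $r\le\rho$, set
\[
\tilde W_r=\sqrt{\rho/\ell}\,(W_{u(r)}-W_t),\qquad W'_r=T\tilde W_r+(I_d-T^2)^{1/2}B_r.
\]
For $\rho<r\le1$, set $W'_r=W'_\rho+B_r-B_\rho$. By L\'evy's characterization, $W'$ is a Brownian motion for the filtration $\mathcal G_r=\mathcal F_{u(r\wedge\rho)}\vee\sigma(B_q:q\le r)$. In particular, it is independent of $\mathcal G_0=\mathcal F_t$.

Let $X'$ be the F\"ollmer process driven by $W'$, and let $\Gamma'$ be the corresponding matrix process. Then $\xi'=X'_1=\int_0^1\Gamma'_r\dd W'_r$ has law $P^*$, and $(\xi',\Gamma')$ is independent of $\mathcal F_t$. Hence $\E[S_t\cdot\xi']=0$. Also,
\[
S_{t+\ell}-S_t=\sqrt{\ell/\rho}\int_0^\rho M_{u(r)}\dd\tilde W_r.
\]
Lemma \ref{lem:budget} and It\^o's isometry therefore give
\begin{equation}\label{eq:corr}
d\ge\E[S_{t+\ell}\cdot\xi']=\sqrt{\ell/\rho}\int_0^\rho\E\langle M_{u(r)},\Gamma'_rT\rangle\dd r=\sqrt{\ell/\rho}\;(\mathbb I+\mathbb{II}),
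\end{equation}
where
\[
\mathbb I=\int_0^\rho\E\langle M_{u(r)},T\rangle\dd r,\qquad
\mathbb{II}=\int_0^\rho\E\langle M_{u(r)},(\Gamma'_r-I_d)T\rangle\dd r.
\]

\emph{Step 2: the main term.} Since $T\succeq0$ and $t/u(r)\ge1/2$, Lemma \ref{lem:basic}(a),(b) gives
\[
\mathbb I\ge\tfrac12\rho(1-t)J'(t).
\]

\emph{Step 3: the error term.} By Lemma \ref{lem:basic}(c), $J(t+\ell)\le\frac{1+t}tJ(t)\le3J(t)$. Hence
\[
\int_0^\rho\E\|M_{u(r)}\|_F^2\dd r=\frac\rho\ell\big(J(t+\ell)-J(t)\big)\le\frac{4\rho J(t)}{1-t}.
\]
Next, $\Gamma'_r-I_d$ has the same law as $(1-r)H_r$. By Lemma \ref{lem:early} and the choice of $\rho$,
\[
\int_0^\rho\E[(\Gamma'_r-I_d)^2]\dd r\preceq48C_P^2\rho^2I_d\preceq\frac\rho{64}I_d.
\]
Because $\Gamma'_r$ is symmetric and independent of $T$, it follows that
\[
\int_0^\rho\E\|(\Gamma'_r-I_d)T\|_F^2\dd r\le\frac\rho{64}\E\|T\|_F^2=\frac\rho{64}(1-t)^2J'(t).
\]
The Cauchy--Schwarz inequality now yields
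\[
|\mathbb{II}|\le\frac{\rho(1-t)}4\sqrt{\frac{J'(t)J(t)}{1-t}}\le\rho(1-t)\Big(\frac{J'(t)}4+\frac{J(t)}{16(1-t)}\Big).
\]

\emph{Step 4: conclusion.} Inserting Steps 2 and 3 into \eqref{eq:corr}, we obtain
\[
d\ge\sqrt{\rho/2}\,(1-t)^{3/2}\Big(\frac{J'(t)}4-\frac{J(t)}{16(1-t)}\Big),
\]
which implies \eqref{eq:ode}. Thus the derivative of $(1-t)^{1/4}J(t)$ is at most $6d\rho^{-1/2}(1-t)^{-5/4}$. Integrating from $1/2$ and using $J(1/2)\le d$, we get $J(t)\le25d\rho^{-1/2}(1-t)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{pr:smooth}

Suppose first that $\xi$ is isotropic and $\sigma=1$. For $\eps\le1$, \eqref{eq:fi} follows from \eqref{eq:J} with $t=1/(1+\eps^2)$, Proposition \ref{prop:key} and \eqref{eq:kls}. For $\eps>1$, it follows from \eqref{eq:trivial}. De Bruijn's identity
\begin{equation}\label{eq:debruijn}
\Ent(\xi+\eps Z)-\Ent(\xi)=\int_0^\eps r\FI(\xi+rZ)\dd r
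\end{equation}
then gives the entropy bound in \eqref{eq:ent}.

In general, let $\tilde\xi=\Sigma^{-1/2}(\xi-\E\xi)$. Since $\Sigma/\sigma^2\succeq I_d$, and adding independent noise increases entropy,
\[
\Ent(\xi+\eps Z)-\Ent(\xi)\le\Ent\Big(\xi+\frac\eps\sigma\Sigma^{1/2}Z\Big)-\Ent(\xi)
=\Ent\Big(\tilde\xi+\frac\eps\sigma Z\Big)-\Ent(\tilde\xi)\lesssim\frac{d\eps}\sigma.
\]
The function $r\mapsto\FI(\xi+rZ)$ is non-increasing, so by \eqref{eq:debruijn} the left-hand side is at least $\frac12\eps^2\FI(\xi+\eps Z)$. This proves \eqref{eq:fi}.

Let $q_r$ be the density of $\xi+rZ$. It is log-concave, so Jensen's inequality gives $-\E\log q_\eps(\xi)\le\Ent(\xi+\eps Z)$. This is the first inequality in \eqref{eq:ent}. Moreover, $(q_r)$ solves the continuity equation with velocity $-r\nabla\log q_r$. Hence
\[
\W_2(\xi,\xi+\eps Z)\le\int_0^\eps r\sqrt{\FI(\xi+rZ)}\dd r\lesssim\sqrt{d/\sigma}\,\eps^{3/2}.
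\]

For the cube, scaling and additivity over coordinates reduce the lower bounds to $\sigma=d=1$. There $q_\eps\le1$, and $|q_\eps'|\gtrsim1/\eps$ on $[\sqrt3,\sqrt3+\eps]$, so $\FI(\xi+\eps Z)\gtrsim1/\eps$. The remaining lower bounds are special cases of Lemma \ref{lem:jump}.\qed

\subsection{Proof of Theorem \ref{thm:score}}\label{pr:score}

Let $K_k(t)=\E\|\nabla^kv(t,X_t)\|_F^2$. By \eqref{eq:v}, the claim is equivalent to
\begin{equation}\label{eq:K}
K_k(t)\lesssim\frac{d\,t^{2-k}}{(1-t)^{k+1/2}}\qquad(k=0,1,2).
\end{equation}
Consider $k=0$. For $t\le1/2$, the bound follows from Lemma \ref{lem:early} and \eqref{eq:kls}. For $t\ge1/2$, the identity $tv_t=X_t-S_t$ gives $K_0(t)\le8(d+J(t))$, and Proposition \ref{prop:key} applies.

By It\^o's formula, \eqref{eq:burgers} and $H_t\preceq I_d/t$,
\[
K_0'=K_1,\qquad K_1'=K_2-2\E\Tr H_t^3\ge K_2-\frac2tK_1,\qquad K_2'\ge-\frac6tK_2.
\]
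Thus $(t^2K_1)'\ge t^2K_2$, and both $t^2K_1(t)$ and $t^6K_2(t)$ are non-decreasing. Put $b=t+t(1-t)/2$, so that $b\asymp t$ and $1-b\asymp1-t$. Then
\[
t(1-t)K_1(t)\lesssim\int_t^bK_1\le K_0(b),\qquad
t(1-t)K_2(t)\lesssim\int_t^bK_2\le\frac{b^2}{t^2}K_1(b).
\]
These give \eqref{eq:K} for $k=1$ and then for $k=2$.\qed

\subsection{Proof of Theorem \ref{thm:w2}}\label{pr:w2}

We begin with a lemma on the probability flow, which will also be used for Theorem \ref{thm:kl}.

\begin{lemma}\label{lem:flow}
Fix $t\in(0,1)$, and let $(x_\tau)_{t\le\tau<1}$ solve
\[
\frac{\mathrm dx_\tau}{\mathrm d\tau}=\frac12\Big(\frac{x_\tau}\tau+v(\tau,x_\tau)\Big),\qquad x_t=X_t.
\]
Then $x_\tau$ has density $p_\tau$, and
\begin{equation}\label{eq:acc}
\Big\|\frac{\mathrm d}{\mathrm d\tau}v(\tau,x_\tau)\Big\|_2\lesssim\frac{\sqrt d}{(1-\tau)^{5/4}}.
\end{equation}
Moreover, $\W_2(\mathcal S_tP^*,P^*)\lesssim\sqrt d\,(1-t)^{3/4}$.
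\end{lemma}
\begin{proof}
The velocity field equals $v-\frac12\nabla\log p_\tau$, and it is Lipschitz in $x$ on compact time intervals. Its continuity equation is the Fokker--Planck equation of $X$, so $x_\tau$ has density $p_\tau$.

Since $\mathcal Dv=0$, we have $\frac{\mathrm d}{\mathrm d\tau}v(\tau,x_\tau)=-\frac12L_\tau v(\tau,x_\tau)$, where $L_\tau=\Delta+\nabla\log p_\tau\cdot\nabla$ acts on each component. The integrated Bochner identity states that
\[
\int(L_\tau g)^2p_\tau=\int\big(\|\nabla^2g\|_F^2-\nabla g\cdot(\nabla^2\log p_\tau)\nabla g\big)p_\tau.
\]
Apply it to the components of $v$. By \eqref{eq:H}, $-\nabla^2\log p_\tau\preceq I_d/(\tau(1-\tau))$. Hence, by \eqref{eq:K},
\[
\int|L_\tau v|^2p_\tau\le K_2(\tau)+\frac{K_1(\tau)}{\tau(1-\tau)}\lesssim\frac d{(1-\tau)^{5/2}}.
\]

Finally, $x_\tau/\sqrt\tau$ has law $\mathcal S_\tau P^*$ and derivative $v(\tau,x_\tau)/(2\sqrt\tau)$. Also, $\mathcal S_\tau P^*\to P^*$ in $\W_2$ as $\tau\to1$. Therefore $\W_2(\mathcal S_tP^*,P^*)\le\int_t^1\sqrt{K_0(\tau)/\tau}\dd\tau\lesssim\sqrt d\,(1-t)^{3/4}$.
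\end{proof}

Following \cite{Ko26}, we write the DDPM as an Euler scheme. Put $\hat v_i(x)=x/t_i+t_i^{-1/2}\mathsf s_i(x/\sqrt{t_i})$ and
\begin{equation}\label{eq:euler}
\hat X_{t_0}=W_{t_0},\qquad\hat X_{t_{i+1}}=\hat X_{t_i}+h_i\hat v_i(\hat X_{t_i})+W_{t_{i+1}}-W_{t_i}.
\end{equation}
Then $(\hat X_{t_i}/\sqrt{t_i})_i$ has the same law as $(\Y_i)_i$.

\begin{proof}[Proof of Theorem \ref{thm:w2}]
We have $X_{t_{i+1}}-\hat X_{t_{i+1}}=R_i+\Delta_i$, where
\[
R_i=X_{t_i}+h_iv_{t_i}-\hat X_{t_i}-h_i\hat v_i(\hat X_{t_i}),\qquad\Delta_i=\int_{t_i}^{t_{i+1}}(v_r-v_{t_i})\dd r.
\]
By \eqref{eq:H}, the map $x\mapsto x+h_iv(t_i,x)$ is $(t_{i+1}/t_i)$-Lipschitz. Also, $R_i$ is $\mathcal F_{t_i}$-measurable and $\E[\Delta_i\mid\mathcal F_{t_i}]=0$. Hence $a_i=\|X_{t_i}-\hat X_{t_i}\|_2/t_i$ satisfies
\[
a_{i+1}^2\le\Big(a_i+\frac{\beta_i\hat e_i}{\sqrt{t_i}}\Big)^2+\frac{\|\Delta_i\|_2^2}{t_{i+1}^2}.
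\]
Induction and the triangle inequality in $\R^2$ give
\begin{equation}\label{eq:rec}
a_N\le\Big(a_0^2+\sum_{i=0}^{N-1}\frac{\|\Delta_i\|_2^2}{t_{i+1}^2}\Big)^{1/2}+\sum_{i=0}^{N-1}\frac{\beta_i\hat e_i}{\sqrt{t_i}}.
\end{equation}
For $t_i\le r<t_{i+1}$, we have $(t_{i+1}-r)/(1-r)\le h_i/(1-t_i)$. So, by \eqref{eq:rep} and \eqref{eq:K},
\[
\|\Delta_i\|_2^2=\int_{t_i}^{t_{i+1}}(t_{i+1}-r)^2K_1(r)\dd r\lesssim\frac{d\,t_{i+1}h_i^3}{(1-t_i)^{3/2}}.
\]
This includes the case $t_{i+1}=1$, by passing to the limit, because $K_0$ is integrable on $(0,1)$. The same computation on $[0,t_0]$ gives $a_0^2\lesssim dt_0^2$. Finally, $\W_2(\Y_N,\mathcal S_{t_N}P^*)\le\sqrt{t_N}\,a_N\le a_N$. The theorem follows from \eqref{eq:rec} and the last claim of Lemma \ref{lem:flow}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kl}}\label{pr:kl}

For each $i$, let $Q_i$ be any Markov kernel that maps the law of $X_{t_i}$ to that of $X_{t_{i+1}}$. Comparing the resulting Markov chain with \eqref{eq:euler}, the chain rule and the data processing inequality give
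\begin{equation}\label{eq:chain}
\KL(P^*\mid\Y_N)\le\KL(X_{t_0}\mid W_{t_0})+\sum_{i=0}^{N-1}\kappa_i,
\end{equation}
where
\[
\kappa_i=\int\KL\big(Q_i(x,\cdot)\mid N(x+h_i\hat v_i(x),h_iI_d)\big)\,p_{t_i}(x)\dd x.
\]
We will use that a Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\E\int|u_r|^2\dd r$ with respect to the Wiener measure \cite[Proposition 1]{Le13}. By this fact and \eqref{eq:K}, the first term in \eqref{eq:chain} is at most $\frac12\int_0^{t_0}K_0\lesssim dt_0^3$.

Fix $i$, and write $t=t_i$, $t'=t_{i+1}$ and $h=h_i$. Note that $\E|v_t-\hat v_i(X_t)|^2=e_i^2/t$. It suffices to choose $Q_i$ so that
\begin{equation}\label{eq:local}
\kappa_i\le\frac{Cdh^3}{(1-t)^{5/2}}+\frac{he_i^2}t.
\end{equation}

\emph{Case 1: $h>(1-t)/10$.} Let $Q_i$ be the transition kernel of $X$. The entropy bound just quoted and the martingale property of $(v_r)$ give
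\[
\kappa_i\le\frac12\int_t^{t'}\E|v_r-\hat v_i(X_t)|^2\dd r\le\frac12\int_t^1K_0(r)\dd r+\frac{he_i^2}{2t}.
\]
The last integral is $\lesssim d\sqrt{1-t}\lesssim dh^3(1-t)^{-5/2}$, so \eqref{eq:local} holds.

\emph{Case 2: $h\le(1-t)/10$.} Here we use the device of \cite{JZL25}: follow the probability flow beyond $t'$, and then add noise. Since $t'\le4t$, the time $\tau(r)=r^2/t$ satisfies
\begin{equation}\label{eq:tau}
0\le\tau(r)-t\le5h\le(1-t)/2\qquad(t\le r\le t').
\end{equation}
With $x_\tau$ as in Lemma \ref{lem:flow}, set $z_r=(t/r)x_{\tau(r)}$. This is a function of $X_t$, and
\[
z_t=X_t,\qquad\frac{\mathrm dz_r}{\mathrm dr}=v(\tau(r),x_{\tau(r)}).
\]
Moreover, $z_r$ has the law of $r\xi+\sqrt{t-r^2}\,Z$. Adding an independent $N(0,hI_d)$ vector to $z_{t'}$ therefore produces the law of $X_{t'}$. So we may take $Q_i(X_t,\cdot)=N(z_{t'},hI_d)$, and then
\[
\kappa_i=\frac1{2h}\E|z_{t'}-X_t-h\hat v_i(X_t)|^2
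\le h\sup_{t\le r\le t'}\|v(\tau(r),x_{\tau(r)})-v_t\|_2^2+\frac{he_i^2}t.
\]
By \eqref{eq:acc} and \eqref{eq:tau}, the supremum is $\lesssim dh^2(1-t)^{-5/2}$. This proves \eqref{eq:local}.\qed

\appendix
\section{Appendix: Additional proofs}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:lb}}\label{pr:lb}

For laws $P,Q$ with densities $p,q$, put $\Hel(P,Q)^2=\int(\sqrt p-\sqrt q)^2$. We use the standard inequalities $\KL\ge\Hel^2$ and $\frac12\Hel^2\le\TV\le\Hel$. The two terms in each lower bound come from two different targets on $\R$.

\begin{lemma}\label{lem:jump}
Let $P$ be uniform on $[-\sqrt3,\sqrt3]$, and let $Q$ be the convolution of an arbitrary law with $N(0,\eps^2)$, where $0<\eps\le1$. Then $\W_2(P,Q)^2\gtrsim\eps^3$ and $\Hel(P,Q)^2\gtrsim\eps$.
\end{lemma}
\begin{proof}
Let $\chi_0(x)$ be the distance from $x$ to the complement of $[\sqrt3-\eps,\sqrt3]$, and let $\chi_j(x)=\chi_0(x-j\eps)$. The $L^2(P)$-norms of $\chi_{-1},\chi_0,\chi_1$ are $a,a,0$, where $a^2=\eps^3/(24\sqrt3)$. Let $a_{-1},a_0,a_1$ be their $L^2(Q)$-norms.

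If $q$ is the density of $Q$, then $\log q(x)+x^2/(2\eps^2)$ is convex. Hence $q(x)^2\le e\,q(x-\eps)q(x+\eps)$, and the Cauchy--Schwarz inequality gives $a_0^2\le\sqrt e\,a_{-1}a_1$. Since $(4/5)^2>\sqrt e\,(6/5)(1/5)$, there is $j\in\{-1,0,1\}$ such that
\[
\big|\|\chi_j\|_{L^2(Q)}-\|\chi_j\|_{L^2(P)}\big|\ge a/5.
\]
The left-hand side is at most $\W_2(P,Q)$ because $\chi_j$ is 1-Lipschitz. It is at most $\eps\Hel(P,Q)$ because $0\le\chi_j\le\eps$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is $P^*\in\mathcal P_1$ such that, for every schedule with $\delta=0$, the DDPM with exact scores satisfies $\W_2(\Y_N,P^*)\gtrsim1/N$ and $\Hel(\Y_N,P^*)\gtrsim1/N$.
\end{lemma}
\begin{proof}
Let
\[
\psi_t(x)=2e^{t/2}\sin x-e^{2t}\sin2x,\qquad F(t,x)=1+a\psi_t(x),
\]
where $a>0$ is a small universal constant. The implicit constants below do not depend on $a$. The function $F$ solves $\partial_tF+\frac12\partial_x^2F=0$, and
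\[
\psi_0(0)=\psi_0'(0)=\psi_0''(0)=0,\qquad\psi_0'''(0)=6.
\]
Let $P^*$ have density $f=F(1,\cdot)$ with respect to $N(0,1)$. Since $\E\psi_1^{(k)}(Z)=\psi_0^{(k)}(0)$, it is an isotropic probability distribution, and it is log-concave for small $a$. Its F\"ollmer drift is $v=\partial_x\log F$. On $[0,1]\times\R$,
\begin{equation}\label{eq:pert}
|v|+|\partial_xv|\lesssim a\min\{1,t+|x|\},\qquad|\partial_xv-a\psi_t''|\lesssim a^2(t+|x|).
\end{equation}

Let $\underline r$ be the largest element of $\{0,t_0,\dots,t_{N-1}\}$ not exceeding $r$. As $v(0,0)=0$, the scheme \eqref{eq:euler} is interpolated by $\hat X_r=\int_0^rv(\underline q,\hat X_{\underline q})\dd q+W_r$. Define
\[
w_r=v(r,\hat X_r),\qquad b_r=\partial_xv(r,\hat X_r),\qquad D_r=w_r-w_{\underline r},\qquad U_r=1/F(r,\hat X_r).
\]
Both $v$ and $1/F$ are annihilated by $\mathcal D$. It\^o's formula therefore gives
\begin{equation}\label{eq:ito}
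\mathrm dw_r=b_r\dd W_r-b_rD_r\dd r,\qquad\mathrm dU_r=-U_rw_r\dd W_r+U_rw_rD_r\dd r.
\end{equation}
Since $U_0=1=\int f^{-1}\dd P^*$, it follows that
\begin{equation}\label{eq:weak}
\E\Big[\frac1{f(\Y_N)}\Big]-\int\frac1f\dd P^*=\int_0^1\E[U_rw_rD_r]\dd r.
\end{equation}

We now bound the integrand from below. We have $|\hat X_r-W_r|\lesssim ar$, so \eqref{eq:pert} gives
\[
\|w_r\|_2+\|b_r\|_2\lesssim a\sqrt r,\qquad\|b_r-a\psi_r''(W_r)\|_2\lesssim a^2\sqrt r.
\]
Also, $\E[\psi_r''(W_r)W_r]=r\E\psi_r'''(W_r)=6r$, so that $\|\psi_r''(W_r)\|_2\ge6\sqrt r$. Hence $\|b_r\|_2\asymp a\sqrt r$ for small $a$.

Put $\omega_r=\sqrt{r(r-\underline r)}$. By \eqref{eq:ito}, the martingale part of $D_r$ has $L^2$-norm $\asymp a\omega_r$. Its drift part has $L^2$-norm $\lesssim a^2\omega_r$, because $|D_q|\lesssim a$. Thus $\|D_r\|_2\asymp a\omega_r$ for small $a$. Now write
\[
\E[U_rw_rD_r]=\E[U_rD_r^2]+\E[w_{\underline r}(U_r-U_{\underline r})D_r]+\E[w_{\underline r}U_{\underline r}D_r].
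\]
The first term is $\gtrsim a^2\omega_r^2$. By \eqref{eq:ito}, $\E[(U_r-U_{\underline r})^2\mid\mathcal F_{\underline r}]\lesssim a^2(r-\underline r)$, so the second term is $O(a^3\omega_r^2)$. Only the drift of $D_r$ contributes to the third term, whose absolute value is therefore
\[
\lesssim a\int_{\underline r}^r\|b_q\|_2\|D_q\|_2\dd q\lesssim a^3\omega_r^2.
\]
Fixing $a$ small enough, we conclude that $\E[U_rw_rD_r]\ge c\,\omega_r^2$ for all $r$.

The grid cuts $[1/2,1]$ into at most $N+1$ intervals. By the Cauchy--Schwarz inequality, $\int_0^1\omega_r^2\dd r\ge1/(16(N+1))$. Hence \eqref{eq:weak} is $\gtrsim1/N$. Since $1/f$ is bounded and Lipschitz, both $\W_2(\Y_N,P^*)$ and $\TV(\Y_N,P^*)$ are $\gtrsim1/N$. The claim follows from $\Hel\ge\TV$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lb}]
Let $P\in\mathcal P_1$, and let $Q$ be the law of the DDPM output for the target $P$. With exact scores, the output for $P^{\otimes d}\in\mathcal P_d$ has law $Q^{\otimes d}$. Both $\W_2^2$ and $\KL$ are additive over products, and
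\[
1-\TV(P^{\otimes d},Q^{\otimes d})\le\big(1-\tfrac12\Hel(P,Q)^2\big)^d\le e^{-d\Hel(P,Q)^2/2}.
\]
Taking for $P$ the law in Lemma \ref{lem:smooth} gives the terms involving $N$. Next, $Q$ is always a convolution with $N(0,\beta_{N-1})$, and $\beta_{N-1}=h_{N-1}$. Taking $P$ uniform and applying Lemma \ref{lem:jump} with $\eps^2=h_{N-1}$ gives the other terms.
\end{proof}

\subsection{Proof of Corollary \ref{coro}}\label{pr:coro}

For $\gamma\in\{3/2,5/2\}$, put $A_\gamma=\sum_ih_i^3\,t_{i+1}^{-1}(1-t_i)^{-\gamma}$. If $\max_i\beta_i\le3/4$, Theorems \ref{thm:w2} and \ref{thm:kl} give
\begin{equation}\label{eq:A}
\mathsf W^2\lesssim d\,(t_0^2+A_{3/2}),\qquad\mathsf K\lesssim d\,(t_0^3+A_{5/2}).
\end{equation}
Below we write $k=N-i$.

For the constant schedule, let $\beta=N^{-1}\log N\le3/4$. Then $h_i=\beta t_{i+1}$ and $1-t_i\ge\frac12\min\{k\beta,1\}$. Hence
\[
A_\gamma\lesssim\sum_{k\ge1}\beta^3(k\beta)^{-\gamma}+\beta^2\sum_ih_i\lesssim\beta^{3-\gamma}.
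\]
Since $t_0\le1/N$ and $h_{N-1}=\beta$, the claim follows from \eqref{eq:A} and Proposition \ref{prop:lb}.

For the power cosine schedule, let $\theta=\pi/(2(N+1))$ and $\theta_i=(i+1)\theta$. As $\theta_{i+1}\le2\theta_i$, we have $1-\cos\theta_{i+1}\le4(1-\cos\theta_i)$. The function $x\mapsto1-(1-x)^p$ is concave on $[0,1]$ and vanishes at $0$. Therefore $t_{i+1}\le4t_i$, that is, $\beta_i\le3/4$.

Next, $t_0\le p\theta^2/2$, $t_{i+1}\ge\frac12\sin^2\theta_{i+1}$, and $\cos\theta_i=\sin(k\theta)\asymp k/N$. Thus $1-t_i\asymp_p(k/N)^p$, and the mean value theorem gives
\[
h_i\le p\,\theta\sin(\theta_{i+1})\cos^{p-1}(\theta_i)\lesssim_p\frac{\sqrt{t_{i+1}}}N\Big(\frac kN\Big)^{p-1}.
\]
With $\alpha=(3-\gamma)p$, we obtain
\[
A_\gamma\lesssim_pN^{-\alpha}\sum_{k=1}^Nk^{\alpha-3}\lesssim_p
\begin{cases}N^{-\min\{\alpha,2\}}&\text{if }\alpha\ne2,\\ N^{-2}\log N&\text{if }\alpha=2.\end{cases}
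\]
Together with \eqref{eq:A}, this gives the upper bounds. The lower bounds follow from Proposition \ref{prop:lb}, because $h_{N-1}=\sin^p\theta\asymp_pN^{-p}$.

Finally, let $p\ne4$ and $m=\min\{p/2,2\}$. Pinsker's inequality gives $\mathsf T^2\lesssim_pdN^{-m}$, and Proposition \ref{prop:lb} gives $-\log(1-\mathsf T)\gtrsim_pdN^{-m}$. Hence the least $N$ with $\mathsf T\le1/2$ is $\asymp_pd^{1/m}$.\qed

\end{document}
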